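\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Classification with Partially Informative Agents:
A Short Proof of the Exact Rejection Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algorithm of Yao and Sundaram in which networked agents,
each holding a classifier for only some of the classes, combine their
beliefs through a min-rule. Their main theorem states that, almost
surely, every agent rejects every false class at an exponential rate no
smaller than the best score in the network. We give a short,
self-contained proof. The strong law of large numbers gives the rates of
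all local beliefs in one formula, and a deterministic comparison with
their running minimum gives the rates of the global beliefs. Unlike
earlier analyses of the min-rule, the proof does not need the belief on
the true class to stay away from zero. It works under a weaker
assumption on the classifiers, and it shows that the lower bound on the
rate is an equality.
\end{abstract}

\section{INTRODUCTION}
A network of cameras, robots, or other sensors often has to decide which
of several classes is producing its observations. A model that
recognizes every class may be too costly for a single device, so each
device may carry a classifier trained on a few classes only. The devices
must then pool their conclusions, although many of them have never seen
the true class.

Yao and Sundaram \cite{YS} solve this problem by combining a recursive
update of the classifier outputs with the min-rule of Mitra, Richards,
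and Sundaram \cite{MRS19,MRS21}. Their main theorem
\cite[Theorem IV.5]{YS} bounds from below the exponential rate at which
each false class is rejected. It implies that all agents learn the true
class \cite[Theorem IV.4]{YS}.

The bound has a simple explanation: a minimum of decaying exponentials
decays as fast as the fastest of them. The obstacle is that the min-rule
renormalizes at every step. To control this, the existing proof shows
that on almost every sample path $\omega$, all local and global beliefs
on the true class satisfy
\begin{equation}\label{eq:old}
\pi_{i,t}(\theta^*),\ \mu_{i,t}(\theta^*)\ \ge\ \eta(\omega)>0,
\qquad t\ge t'(\omega).
\end{equation}
It then carries these random constants and times through separate
estimates for three kinds of agents. This raises a question: can the
rate be read directly from the update rule, without \eqref{eq:old}?

\subsection*{Contributions}
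We show that it can. The proof consists of two short lemmas, and the
only outside result it uses is the strong law of large numbers.

First, we measure each local belief against the largest belief of the
same agent, rather than against its belief on the true class. The
largest belief always lies between $1/m$ and $1$, where $m$ is the
number of classes. This gives one rate formula for all kinds of agents,
with no need to prove that local beliefs converge.

Second, we observe that a global belief on any class is at least the
smallest local belief held on that class so far. For the true class,
this inequality shows that normalization does not affect exponential
rates. The rates of neighbors must then agree. For a false class, the
same inequality gives a matching upper bound on the rate.

These two lemmas replace the six intermediate results that lead to the
rate theorem in \cite{YS}, as well as its separate proof of convergence.
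The bound \eqref{eq:old}, the random waiting times, and the products of
normalizers along paths all disappear. Section~\ref{sec:examples} gives
an instance in which \eqref{eq:old} is false and our proof still
applies.

\subsection*{Related Literature}
\subsubsection*{Distributed non-Bayesian social learning}
Classical learning rules average the beliefs of neighbors arithmetically
\cite{JMST} or geometrically \cite{LJS}. The min-rule was introduced in
\cite{MRS19}, and lower bounds on its rate were proved in
\cite{MRS21,MRScomm} for agents with known likelihoods. Variants that
communicate less appear in \cite{MRScomm,MRBS,RV}. The recent work
\cite{ORC} gives upper and lower rate bounds for a family of smooth
aggregation rules, which does not contain the min-rule.

Apart from \cite{YS}, the closest arguments are
\cite[Lemmas 1--3]{MRScomm} and \cite[Section 3.1]{RV}. Both start from
the convergence of local beliefs, establish \eqref{eq:old}, bound the
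belief of a source agent, and pass that bound from neighbor to neighbor.
Both conclude with a lower bound on the rate.

We keep several ideas from this literature. The induction based on the
normalizer being at most one is due to \cite[Section 6.1]{MRS19}, where
it is applied to the true class after a random time. Bounding the
normalizer from below by its true-class term, passing rates along edges,
and deducing convergence from the rate all occur in \cite{MRScomm}. A
running minimum of received global beliefs is part of the algorithm in
\cite{MRBS}. That the largest term determines the exponential order of a
finite sum is a standard principle of large deviations \cite{DZ}. Our
change is to run the induction from time zero, for every class, against
a bound that is allowed to decay.

\subsubsection*{Distributed classification}
Trained classifiers also take the place of likelihoods in \cite{BVMS},
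for streaming data, and in \cite{HKS}, for one test sample per agent.
The model, the algorithm, the notion of a support agent, and the
expression for the rate studied here are all due to \cite{YS}.

\section{PROBLEM FORMULATION}\label{sec:problem}
\subsection{Observation and Agent Model}
Let $\Theta$ be a set of $m$ classes, and let $\theta^*\in\Theta$ be the
true class. The agents $\mathcal V=\{1,\ldots,n\}$ are the vertices of a
fixed, connected, undirected graph. The set $\mathcal N_i$ consists of
agent $i$ and its neighbors.

At times $t=1,2,\ldots$, agent $i$ observes a point $x_{i,t}$ of a
finite set $\mathcal X$. Its observations are i.i.d.\ with law
$p_i(\cdot|\theta^*)$. Observations of different agents may be
dependent.

Agent $i$ has a classifier for a nonempty set
$\Theta_i\subseteq\Theta$, with posteriors $p_i(\theta|x)>0$ and priors
$p_i(\theta)>0$ for $\theta\in\Theta_i$ and $x\in\mathcal X$. The
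posteriors need not be the exact Bayesian ones. For
$\theta\in\Theta_i$, write
\[
w_i(\theta,x)=\frac{p_i(\theta|x)}{p_i(\theta)},\qquad
a_i(\theta)=\mathbb E\,[\log w_i(\theta,x_{i,1})].
\]
The expectation is finite because $\mathcal X$ is finite.

\subsection{Quality of Classifiers}
Both scores of \cite{YS} are differences of the numbers $a_i(\theta)$.

\begin{definition}
Let $\theta\in\Theta_i$. If $\theta^*\in\Theta_i$, the
\textbf{discriminative score} is
\[
D_i(\theta^*,\theta)=a_i(\theta^*)-a_i(\theta),
\]
and $i$ is a \textbf{source agent} for $(\theta^*,\theta)$ when this
score is positive. If $\theta^*\notin\Theta_i$, the
\textbf{confusion scores} are
\[
D_i^{\theta^*}(\hat\theta,\theta)=a_i(\hat\theta)-a_i(\theta),
\qquad \hat\theta\in\Theta_i,
\]
and $i$ is a \textbf{support agent} for $\theta$ when one of them is
positive. The sets of source and support agents are denoted by
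$\mathcal S(\theta^*,\theta)$ and $\mathcal U^{\theta^*}(\theta)$.
\end{definition}

\begin{assumption}\label{as:main}
(i) $D_i(\theta^*,\theta)\ge0$ whenever $\theta^*,\theta\in\Theta_i$.
(ii) $\mathcal S(\theta^*,\theta)\neq\emptyset$ for every
$\theta\neq\theta^*$.
\end{assumption}

Both parts follow from the hypotheses of \cite{YS}. Part (i) weakens the
standing Assumption II.4 of that paper, which requires a strictly
positive score for every pair of distinct classes in $\Theta_i$. Part
(ii) is its global identifiability condition, Assumption II.5,
restricted to the pairs $(\theta^*,\theta)$.

\begin{definition}\label{def:R}
For $\theta\neq\theta^*$, the \textbf{best score} $R_\theta$ is the
largest of the numbers
\begin{align*}
&D_i(\theta^*,\theta), && i\in\mathcal S(\theta^*,\theta),\\
&\max_{\hat\theta\in\Theta_i}D_i^{\theta^*}(\hat\theta,\theta),
&& i\in\mathcal U^{\theta^*}(\theta).
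\end{align*}
\end{definition}

This is the quantity called $R_{v_\theta}$ in \cite{YS}. By
Assumption~\ref{as:main}(ii), it is well defined and positive.

\section{Learning Rules}\label{sec:rules}
We recall Algorithm 1 of \cite{YS}. Agent $i$ keeps two probability
vectors on $\Theta$, a local belief $\pi_{i,t}$ and a global belief
$\mu_{i,t}$. Both are uniform at $t=0$.

\subsection{Local Update of Posterior}
The agent reweights the classes it knows, and assigns the largest of the
resulting weights to every other class:
\begin{equation}\label{eq:local}
\hat\pi_{i,t}(\theta)=
\begin{cases}
w_i(\theta,x_{i,t})\,\pi_{i,t-1}(\theta), & \theta\in\Theta_i,\\[2pt]
\max_{\hat\theta\in\Theta_i}\hat\pi_{i,t}(\hat\theta),
& \theta\notin\Theta_i.
\end{cases}
\end{equation}
Dividing $\hat\pi_{i,t}$ by the sum of its entries gives $\pi_{i,t}$.

\subsection{Global Update}
The agent then applies the min-rule
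\begin{equation}\label{eq:global}
Z_{i,t}\,\mu_{i,t}(\theta)=
\min\Big\{\pi_{i,t}(\theta),\
\min_{j\in\mathcal N_i}\mu_{j,t-1}(\theta)\Big\},
\end{equation}
where the normalizer $Z_{i,t}$ is the sum of the right-hand side over
$\theta\in\Theta$. Both updates keep all beliefs positive.

\section{Analysis of Convergence}\label{sec:analysis}
We state a result for the local update, a result for the global update,
and then the main theorem. The Appendix contains the complete proofs.

Say that a positive sequence $y_t$ has \emph{rate} $r\in\mathbb R$ if
$-\frac1t\log y_t\to r$ as $t\to\infty$.

\begin{lemma}\label{lem:local}
Almost surely, for every $i\in\mathcal V$ and $\theta\in\Theta$, the
local belief $\pi_{i,t}(\theta)$ has rate
\begin{equation}\label{eq:r}
r_i(\theta)=
\begin{cases}
\max_{\hat\theta\in\Theta_i}a_i(\hat\theta)-a_i(\theta),
& \theta\in\Theta_i,\\
0, & \theta\notin\Theta_i.
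\end{cases}
\end{equation}
\end{lemma}

Thus source and support agents behave in the same way: each rejects a
known class at the rate by which that class trails its best known class.
The next lemma is deterministic and does not depend on how the local
beliefs are produced.

\begin{lemma}\label{lem:global}
Let $\pi_{i,t}$, for $i\in\mathcal V$ and $t\ge0$, be any positive
probability vectors on $\Theta$ such that each $\pi_{i,t}(\theta)$ has a
rate $r_i(\theta)$. Suppose that $r_i(\theta^*)=0$ for all $i$. Define
$\mu_{i,t}$ by \eqref{eq:global}, with $\mu_{i,0}=\pi_{i,0}$. Then, for
every $i$ and $\theta$, the global belief $\mu_{i,t}(\theta)$ has rate
$\max_{j\in\mathcal V}r_j(\theta)$.
\end{lemma}

In words, if no agent rejects the true class exponentially fast, the
min-rule gives every agent the best local rate. Together, the two lemmas
yield the main theorem.

\begin{theorem}\label{thm:main}
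Let Assumption~\ref{as:main} hold, and let the agents follow the rules
of Section~\ref{sec:rules}. Almost surely, for every $i\in\mathcal V$
and every $\theta\neq\theta^*$,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}=R_\theta>0.
\end{equation}
In particular, $\mu_{i,t}(\theta^*)\to1$ almost surely for every $i$.
\end{theorem}

Theorem IV.5 of \cite{YS} asserts that the limit inferior in
\eqref{eq:main} is at least $R_\theta$, and Theorem IV.4 of \cite{YS} is
the last sentence above. The equality shows that their bound cannot be
improved for this algorithm on any connected graph.

Since zero scores are allowed, the theorem also covers known positive
likelihoods. Take $\Theta_i=\Theta$ and exact Bayesian posteriors. Then
\eqref{eq:local} is Bayes' rule and $D_i(\theta^*,\theta)$ is a
Kullback--Leibler divergence, so Assumption~\ref{as:main}(i) holds
automatically. Hence, for a fixed connected graph and uniform initial
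beliefs, the bound of \cite[Theorem 1]{MRS21} is also an equality.

\section{Examples}\label{sec:examples}
Two examples, which the proof does not use, explain the role of
Assumption~\ref{as:main}(i). Take two adjacent agents with
$\Theta_1=\Theta_2=\Theta=\{\theta_1,\theta_2\}$, uniform priors, and
$\mathcal X=\{1,2\}$. Let $p_i(\theta_k|x)$ be $2/3$ if $x=k$ and $1/3$
otherwise. When $\theta_k$ is true, agent $i$ observes $k$ with
probability $q_i$. For the false class $\theta$,
\[
D_i(\theta^*,\theta)=(2q_i-1)\log2 .
\]
Set $q_1=2/3$, so that agent 1 is a source agent whichever class is
true.

\subsection{An Agent that Observes Noise}
Let $q_2=1/2$. Then
$\log_2\big(\pi_{2,t}(\theta^*)/\pi_{2,t}(\theta)\big)$ is a simple
symmetric random walk, which is almost surely unbounded below. Hence
$\liminf_t\pi_{2,t}(\theta^*)=0$, and \eqref{eq:old} fails. This case
lies outside the hypotheses of \cite{YS}. Theorem~\ref{thm:main} still
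applies, and both agents reject the false class at rate $(\log2)/3$.

\subsection{An Agent with Reversed Labels}
Let $x_{2,t}=3-x_{1,t}$, so that $q_2=1/3$ and agent 2 has a negative
score. Then $\pi_{2,t}$ is $\pi_{1,t}$ with its two entries exchanged.
By induction in \eqref{eq:global}, the same holds for the global
beliefs. Therefore $\mu_{1,t}(\theta^*)+\mu_{2,t}(\theta^*)=1$ for all
$t$, and the agents cannot both learn the true class. So
Assumption~\ref{as:main}(i) cannot be deleted. For the same reason,
Theorems IV.4 and IV.5 of \cite{YS} must be read with that paper's
standing Assumption II.4, although their statements do not repeat it.

\section{Conclusions and Future Work}
We derived the rejection rate of Yao and Sundaram from the strong law of
large numbers and one deterministic comparison, and showed that this
rate is exact. The comparison holds at every finite time, so it may also
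be useful for finite-sample guarantees. Another question is what the
global rates are when some classifier rejects the true class at a
positive rate, a case that Lemma~\ref{lem:global} does not cover.

\begin{thebibliography}{99}

\bibitem{YS}
T.~Yao and S.~Sundaram, ``Classification with a network of partially
informative agents: Enabling wise crowds from individually myopic
classifiers,'' arXiv:2409.19947, 2024.

\bibitem{MRS19}
A.~Mitra, J.~A. Richards, and S.~Sundaram, ``A new approach for
distributed hypothesis testing with extensions to
Byzantine-resilience,'' arXiv:1903.05817, 2019.

\bibitem{MRS21}
A.~Mitra, J.~A. Richards, and S.~Sundaram, ``A new approach to
distributed hypothesis testing and non-Bayesian learning: Improved
learning rate and Byzantine-resilience,'' \emph{IEEE Trans. Autom.
Control}, vol.~66, no.~9, pp.~4084--4100, 2021. Numbering as in
arXiv:1907.03588.

\bibitem{JMST}
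A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi,
``Non-Bayesian social learning,'' \emph{Games and Economic Behavior},
vol.~76, no.~1, pp.~210--225, 2012.

\bibitem{LJS}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and
distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, no.~9, pp.~6161--6179, 2018.

\bibitem{MRScomm}
A.~Mitra, J.~A. Richards, and S.~Sundaram, ``A communication-efficient
algorithm for exponentially fast non-Bayesian learning in networks,''
arXiv:1909.01505, 2019.

\bibitem{MRBS}
A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed
inference with sparse and quantized communication,'' \emph{IEEE Trans.
Signal Process.}, vol.~69, pp.~3906--3921, 2021.

\bibitem{RV}
P.~R. Rao and P.~Vyavahare, ``Distributed learning with partial
information sharing,'' arXiv:2411.11411, 2024.

\bibitem{ORC}
S.~Oukaci, P.~Rodr\'iguez Farr\'es, and J.~Cerquides, ``Non-Bayesian
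social learning with heterogeneous and time-varying aggregation rules,''
arXiv:2610.13611, 2026.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd~ed. Springer, 1998.

\bibitem{BVMS}
V.~Bordignon, S.~Vlaski, V.~Matta, and A.~H. Sayed, ``Network
classifiers based on social learning,'' arXiv:2010.12306, 2020.

\bibitem{HKS}
P.~Hu, M.~Kayaalp, and A.~H. Sayed, ``Test-time collaborative
classification over multi-agent networks,'' arXiv:2608.24787, 2026.

\end{thebibliography}

\appendix

\subsection*{Proof of Lemma \ref{lem:local}}
Let $M_{i,t}=\max_{\theta\in\Theta_i}\pi_{i,t}(\theta)$. By
\eqref{eq:local}, every class outside $\Theta_i$ has belief $M_{i,t}$.
So $M_{i,t}$ is the largest entry of $\pi_{i,t}$, lies in $[1/m,1]$, and
has rate $0$. This settles the case $\theta\notin\Theta_i$.

For $\theta\in\Theta_i$, put
$L_{i,t}(\theta)=\sum_{s=1}^t\log w_i(\theta,x_{i,s})$. The initial
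belief is uniform and normalization preserves ratios, so $\pi_{i,t}$ is
proportional to $e^{L_{i,t}}$ on $\Theta_i$. Hence
\[
-\log\pi_{i,t}(\theta)=
\max_{\hat\theta\in\Theta_i}L_{i,t}(\hat\theta)
-L_{i,t}(\theta)-\log M_{i,t}.
\]
By the strong law of large numbers, almost surely
$L_{i,t}(\theta)/t\to a_i(\theta)$ for all of the finitely many pairs
$(i,\theta)$ with $\theta\in\Theta_i$. Dividing the display by $t$ gives
\eqref{eq:r}. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:global}}
Write $r(\theta)=\max_j r_j(\theta)\ge0$, and define the running minimum
\[
\nu_t(\theta)=\min_{0\le s\le t}\ \min_{j\in\mathcal V}\
\pi_{j,s}(\theta).
\]
It has rate $r(\theta)$. Indeed, it is at most
$\min_j\pi_{j,t}(\theta)$, which has rate $r(\theta)$. Conversely, for
each $\epsilon>0$ there is $c>0$ with
$\pi_{j,s}(\theta)\ge c\,e^{-(r(\theta)+\epsilon)s}$ for all $j$ and
$s$, so $\nu_t(\theta)\ge c\,e^{-(r(\theta)+\epsilon)t}$.

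Summing \eqref{eq:global} over $\theta$ gives
$Z_{i,t}\le\sum_\theta\pi_{i,t}(\theta)=1$. By induction, for all $i$,
$\theta$, and $t\ge1$,
\begin{equation}\label{eq:key}
\mu_{i,t}(\theta)\ \ge\ Z_{i,t}\,\mu_{i,t}(\theta)\ \ge\ \nu_t(\theta).
\end{equation}
For if $\mu_{j,t-1}(\theta)\ge\nu_{t-1}(\theta)$ for all $j$, as is true
when $t=1$, then every term in the minimum in \eqref{eq:global} is at
least $\nu_t(\theta)$.

Taking $\theta=\theta^*$ in \eqref{eq:key} and using
$\mu_{i,t}(\theta^*)\le1$ gives $\nu_t(\theta^*)\le Z_{i,t}\le1$. Since
$r(\theta^*)=0$, the normalizer $Z_{i,t}$ has rate $0$.

Now fix $\theta$ and let
$\ell_i=\liminf_t-\frac1t\log\mu_{i,t}(\theta)$. By \eqref{eq:global},
$Z_{i,t}\,\mu_{i,t}(\theta)$ is at most $\pi_{i,t}(\theta)$, and at most
$\mu_{j,t-1}(\theta)$ for $j\in\mathcal N_i$. As $Z_{i,t}$ has rate $0$
and $(t-1)/t\to1$, we get
\[
\ell_i\ge r_i(\theta),\qquad
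\ell_i\ge\ell_j\quad\text{for all }j\in\mathcal N_i.
\]
The graph is connected, so all the $\ell_i$ are equal, and their common
value is at least $r(\theta)$. Finally, \eqref{eq:key} gives
$\limsup_t-\frac1t\log\mu_{i,t}(\theta)\le r(\theta)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:main}}
We compare the rates \eqref{eq:r} with the scores. If
$\theta^*\in\Theta_i$, then $\theta^*$ maximizes $a_i$ by
Assumption~\ref{as:main}(i), so $r_i(\theta)=D_i(\theta^*,\theta)$ for
$\theta\in\Theta_i$. If $\theta^*\notin\Theta_i$, then
$r_i(\theta)=\max_{\hat\theta\in\Theta_i}
D_i^{\theta^*}(\hat\theta,\theta)$ for $\theta\in\Theta_i$. In both
cases $r_i$ vanishes outside $\Theta_i$, and $r_i(\theta^*)=0$.

For $\theta\neq\theta^*$, the positive numbers among the $r_i(\theta)$
are therefore exactly those listed in Definition~\ref{def:R}. By
Assumption~\ref{as:main}(ii), $\max_i r_i(\theta)=R_\theta>0$. Applying
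Lemma~\ref{lem:global} on the almost sure event of Lemma~\ref{lem:local}
proves \eqref{eq:main}. The global belief on each of the finitely many
false classes thus tends to $0$, so $\mu_{i,t}(\theta^*)\to1$.
\hfill$\square$

\end{document}
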